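# The Power of Reusing One Batch: Gradient Descent on a Single Neuron Runs Every Efficient Algorithm and Breaks the Curse of the Generative Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what gradient descent (GD) can learn when it reuses one batch and its learning rate and weight decay may vary in time. Consider any efficient algorithm that computes a linear combination of the inputs from their Gram matrix and their labels. We translate it into a schedule, fixed before the data are drawn, under which full-batch GD on the square loss of a single softplus, GELU or SiLU neuron returns its output. On Gaussian multi-index targets, GD therefore matches every polynomial-time estimator at every sample size. It recovers every noiseless single-index target whose link has efficiently listable preimages from $d+1$ samples, whatever the generative exponent, so it does not obey statistical query lower bounds. For one such target, GD with fresh batches needs $e^{\Omega(d)}$ samples under every schedule. The general construction needs polynomially many bits of precision. With logarithmic precision and $n\ge d$ samples, GD still runs every such algorithm that uses $O(d\log d)$ bits of memory.

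## 1 Introduction

Multi-index models are a standard test bed for feature learning. When every gradient step uses fresh samples, the cost of finding the relevant directions is governed by the information exponent (Ben Arous et al., 2021) and the leap exponent (Abbe et al., 2023). Dandi et al. (2024) showed that these barriers can disappear when a batch is reused, because the second step acts on transformed labels. They expected the true barrier to be that of statistical query (SQ) algorithms. For single-index models this barrier is $n\asymp d^{k^\star/2}$, where $k^\star$ is the generative exponent (Damian et al., 2024), and later work has aimed at reaching it.

The question behind this line of work is which problems are inherently hard for GD once data may be reused. We answer it for the update rule of Dandi et al. with time-dependent hyperparameters. The network has one hidden neuron, the loss is quadratic, and every step uses the same full batch.

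We find that the only obstructions are symmetry and computational hardness itself. The pre-activation of one training sample can serve as the memory of a computer, and the schedule can serve as its program. GD can then carry out lattice reduction, and the generative exponent no longer constrains it on noiseless targets. Reuse is essential: with fresh batches, the same rule can need exponentially many samples.

Our schedules are not meant for practice. They show that no barrier below polynomial time follows from the architecture, the loss and the form of the update. A stronger lower bound for multi-pass GD must also restrict the hyperparameters, the number of steps or the precision.

## 2 Setting and main contributions

The batch consists of $n\ge3$ pairs $(z_\nu,y_\nu)\in\mathbb R^d\times\mathbb R$. Write $x_\nu=z_\nu/\sqrt d$ and $K_{\mu\nu}=\langle x_\mu,x_\nu\rangle$. The student is a two-layer network with one hidden neuron and a fixed output weight $a>0$. Its empirical risk is

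$$\mathcal R(w)=\frac12\sum_{\nu=1}^n\big(y_\nu-a\,\sigma(\langle w,x_\nu\rangle)\big)^2 .$$

It is trained by

$$w^{(t+1)}=(1-\eta_t\lambda_t)\,w^{(t)}-\eta_t\nabla\mathcal R(w^{(t)})+e^{(t)}. \tag{1}$$

A *schedule* is a sequence $(\eta_t,\lambda_t)_{t<T}$ that does not depend on the data, with $\eta_t>0$ and $0\le\eta_t\lambda_t\le3$. The vectors $e^{(t)}$ are arbitrary small perturbations, such as rounding errors. Exact GD has $e^{(t)}=0$.

We assume that $\sigma\in C^3$, that $\sigma'(0)\sigma''(0)\neq0$, and that the four functions

$$\sigma'',\qquad \sigma''',\qquad \sigma(h)-h_+,\qquad (1+|h|)\big(\sigma'(h)-\mathbf 1\{h>0\}\big)$$

are bounded. Softplus, GELU and SiLU satisfy these conditions.

The main theorem makes no distributional assumption. Its applications concern the *Gaussian multi-index model*, in which $z_\nu\sim\mathcal N(0,I_d)$ and $y_\nu$ is a possibly noisy function of $W^\star z_\nu$. The matrix $W^\star\in\mathbb R^{k\times d}$ has orthonormal rows, $k$ is fixed, and the link may depend on $d$. Performance is measured by the overlap $\mathrm{ov}(w)=\|W^\star w\|/\|w\|$, with $\mathrm{ov}(0)=0$.

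Our **main contributions** are as follows.

- Every efficient algorithm with access to $K$ and $y$ can be run by (1) in polynomially many steps, on every non-degenerate batch (Theorem 3.3).
- Logarithmic precision suffices when the memory of the algorithm fits in the weights (Theorem 3.4).
- On multi-index models, GD achieves every overlap that an efficient estimator achieves from the same samples (Corollary 3.5).
- For a broad class of noiseless single-index targets, $d+1$ samples suffice regardless of the generative exponent (Theorem 3.7). The expectation that GD with $O(d)$ samples inherits SQ hardness is thus false for scheduled hyperparameters.
- For an explicit target in this class, no schedule succeeds with fewer than $e^{\Omega(d)}$ samples if batches are not reused (Theorem 3.8).

**Other related works.** Lee et al. (2024) and Arnaboldi et al. (2024) showed that data repetition learns polynomial single-index targets from nearly linear samples. Chen et al. (2026) reach the SQ rate with modified gradient oracles. Kovačević et al. (2026) separate full-batch GD from one-pass SGD, and Montanari and Wang (2026) compute spectral thresholds along the GD trajectory. None of these guarantees goes below the SQ rate. The lower bounds for first-order methods of Celentano et al. (2020) and Troiani et al. (2024) concern a bounded number of steps, so they do not conflict with our results.

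The closest results are the universality theorems of Abbe and Sandon (2020) and Abbe et al. (2021). They show that SGD, and full-batch GD at fine precision, can emulate any efficient learner. The learner is wired into a network built for the purpose, as it is in Welper (2020). Goel et al. (2022) use a special recurrent architecture. Chatziafratis et al. (2019) encode a computation in the training data of a simple model. Here the model is one standard neuron and the data are not ours to choose. Abbe and Boix-Adserà (2022) show that symmetry limits standard networks. In our setting it is the only limit besides running time.

Several ingredients have precedents. Storing a memory in the digits of a real number is classical (Siegelmann and Sontag, 1995). Adding a quantity to a register, using it and subtracting it again is the device of Ben-Or and Cleve (1992). Fowl et al. (2022) isolate a sample by subtracting gradients at neighbouring thresholds. Our lattice estimator extends those of Andoni et al. (2017) and Song et al. (2021), which build on Frieze (1986). Periodic targets appear in the gradient lower bounds of Shamir (2018), and Barzilai and Shamir (2026) prove SGD lower bounds outside the SQ framework.

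## 3 Statement of the results

### 3.1 Efficient algorithms are schedules

We first exclude degenerate batches.

**Definition 3.1.** Let $B,\Gamma\ge2$. A batch is *$(B,\Gamma)$-regular* if, for all $\mu\ne\nu$:

1. $\|x_\nu\|\le B$, and either $y_\nu=0$ or $1/B\le|y_\nu|\le B$;
2. the numbers $K_{\nu\nu}$, $|K_{\mu\nu}|$, $K_{\mu\mu}K_{\nu\nu}-K_{\mu\nu}^2$ and $|(Ky)_\nu|$ are at least $1/B$;
3. the ratios $\varrho_\nu=(K^2y)_\nu/(Ky)_\nu$ satisfy $|\varrho_\nu|\le\Gamma$ and $|\varrho_\mu-\varrho_\nu|\ge1/\Gamma$.

Gaussian batches are regular with $\Gamma=\mathrm{poly}(d)$ (Lemma A.7). Since (1) does not depend on the order of the samples, we number them by increasing $\varrho_\nu$. Since (1) commutes with rotations, we compare it with algorithms that see the inputs through $K$.

**Definition 3.2.** A *program* of length $N$, memory $S$ and word length $\ell$ acts on $S$ bits and an output vector $r\in\mathbb R^d$, all initially zero. It is a fixed list of $N$ instructions of three kinds:

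- apply a Boolean gate to specified bits;
- *read* a specified $K_{\mu\nu}$ or $y_\nu$ into memory, with error at most $2^{-\ell}$;
- *emit*, that is, add $\theta x_\nu$ to $r$, where $\nu$ is specified and $\theta$ is held in memory.

Numbers read or emitted are multiples of $2^{-\ell}$ of size at most $2^\ell$. An *execution* is a run with some choice of reading errors. We take $N\ge\max(n,S,\ell)$ and $2^\ell\ge\max(N,2B^2)$.

Every polynomial-time algorithm with this access to the data unrolls into a program of polynomial length. Its random bits can be written into the list.

**Theorem 3.3.** *For every program, all $B,\Gamma$ and every $\varepsilon\in(0,1/2)$, there are an output weight $a>0$ and a random schedule of length $T$, with*

$$T,\ \log(1/a)\ \le\ \mathrm{poly}(N,\Gamma,1/\varepsilon),$$

*that have the following property. On every $(B,\Gamma)$-regular batch, with probability at least $1-\varepsilon$ over the schedule, the program has an execution whose output $r$ satisfies*

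$$\|w^{(T)}-r\|\le\varepsilon\|r\|+2^{-\ell}.$$

*This holds simultaneously for all initializations with $\|w^{(0)}\|\le B$ and all perturbations with $\|e^{(t)}\|\le a$. All iterates have norm at most $a^{-3}$.*

The quantity $\log(1/a)$ thus measures the number of bits needed per weight. High precision is needed only to provide memory.

**Theorem 3.4.** *Let $d'=\min(n,d)$. Suppose that $N,2^\ell,\Gamma,1/\varepsilon\le\mathrm{poly}(d)$ and $S=O(d'\log d)$. Fix a set $I$ of $d'$ indices, and restrict to batches in which $(x_i)_{i\in I}$ has smallest singular value at least $1/B$. Then Theorem 3.3 holds with $T,\ 1/a\le\mathrm{poly}(d)$.*

For Gaussian inputs, a uniformly random $I$ satisfies this condition with $B=\mathrm{poly}(d)$, with high probability.

Both theorems have a converse. For the three activations named above, such a run of (1) can be carried out with $O(\log(d/a))$ bits per coordinate. It is therefore itself an efficient algorithm. In the regime of Theorem 3.4 it uses $O(d\log d)$ bits, which matches the allowed memory when $n\ge d$.

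### 3.2 Characterization of learnable directions

**Multi-index targets.** An *efficient estimator* is a randomized circuit of size $\mathrm{poly}(d)$ that receives the $z_\nu$ and $y_\nu$ to a prescribed accuracy $2^{-\mathrm{poly}(d)}$ and returns a vector $\hat w$. It *achieves overlap $m$* if, for uniformly random $W^\star$ and with probability $1-o(1)$, we have $\mathrm{ov}(\hat w)\ge m-o(1)$ for every valid approximation of its input.

**Corollary 3.5.** *Let $n\le\mathrm{poly}(d)$. Suppose that, with high probability, the labels are not all zero and the nonzero labels have modulus in $[2^{-d},2^d]$. If an efficient estimator achieves overlap $m>0$, then there are $a\ge2^{-\mathrm{poly}(d)}$ and a deterministic schedule of polynomial length such that, for every $W^\star$ and every $\|w^{(0)}\|\le2^d$,*

$$\mathrm{ov}(w^{(T)})\ge m-o(1)\quad\text{with probability }1-o(1).$$

No samples are lost. The thresholds of scheduled GD for weak and for strong recovery are therefore the computational thresholds of the model, including their constants.

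**Single-index targets.** Let $k=1$ and $y=g(\langle w^\star,z\rangle)$.

**Definition 3.6.** The link $g$ is *listable* if there are $J\le\mathrm{poly}(d)$ functions $\psi_1,\dots,\psi_J$ such that the following holds for $\xi\sim\mathcal N(0,1)$ and $y=g(\xi)$, with probability $1-o(1/d)$:

- $2^{-d}\le|y|\le2^d$ and $\xi\in\{\psi_1(y),\dots,\psi_J(y)\}$;
- for each $\ell$, a fixed circuit of size $\mathrm{poly}(d,\ell)$ computes all $\psi_j(y)$ within $2^{-\ell}$ from any approximation of $y$ to $\mathrm{poly}(d,\ell)$ bits.

Every non-constant polynomial is listable, and so is $\xi^2e^{-\xi^2}$. Take $\psi_j$ to be the inverse of the $j$-th monotone branch, set to zero outside its range, and compute it by bisection. Except with exponentially small probability, $y$ is at distance at least $2^{-d}$ from zero and from the critical values.

**Theorem 3.7.** *For every listable link and $n=d+1$, there are $a\ge2^{-\mathrm{poly}(d)}$ and a schedule of polynomial length such that $\mathrm{ov}(w^{(T)})\to1$ in probability, for every $w^\star$.*

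The sample size is optimal to leading order. Even an estimator that is given all the $\langle w^\star,z_\nu\rangle$ has overlap at most $\sqrt{n/d}+o(1)$.

The generative exponent $k^\star$ is the least $j\ge1$ for which $\mathbb E[\mathrm{He}_j(\xi)\mid y]$ is not almost surely zero. Damian et al. (2024, Theorem 3.2) prove that, for a fixed link, polynomially many queries to the SQ oracle $\mathrm{VSTAT}(n)$ give constant overlap only if $n=\Omega(d^{k^\star/2})$. They also show that $\xi^2e^{-\xi^2}$ has $k^\star=4$. On this analytic target, SQ algorithms need $n=\Omega(d^2)$, while GD needs $d+1$ samples.

### 3.3 Comparison between one-pass and multi-pass GD

Let $g(\xi)$ be the fractional part of $\sqrt d\,\xi$. This link is listable, with candidates $(y+j)/\sqrt d$ for $|j|\le d$. One reused batch of size $d+1$ therefore suffices to learn it.

Now let $I_0,I_1,\dots$ be disjoint nonempty batches containing $n$ samples in total, and consider

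$$w^{(t+1)}=\rho_tw^{(t)}+\sum_{\nu\in I_t}\phi_t\big(\langle w^{(t)},z_\nu\rangle,y_\nu\big)\,z_\nu. \tag{2}$$

The real numbers $\rho_t$ and the measurable functions $\phi_t$ are arbitrary. This covers one-pass training of a neuron with any activation, loss, batch size and schedule, in exact arithmetic.

**Theorem 3.8.** *For this link, a rotation-invariant initialization, $d$ large enough and $0<q\le1/2$, every rule (2) satisfies*

$$\mathbb P\Big(\max_t\ \mathrm{ov}(w^{(t)})^2\ge q\Big)\le14\,n\,e^{-qd/10}.$$

With the best schedule allowed on both sides, reuse lowers the sample complexity from $e^{\Omega(d)}$ to $d+1$.

### 3.4 Scope of the results

The schedule depends on the algorithm being run, and hence usually on the link. It contains steps with $\eta_t\lambda_t>1$, which reverse the sign of the weights and can turn descent into ascent. Theorem 3.7 relies on exact labels, polynomially many bits of precision and an exponentially small output weight. We prove nothing about constant hyperparameters.

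## 4 Main proof ideas

### 4.1 Computing by hidden progress: heuristic argument

Dandi et al. observed that a gradient step changes the pre-activation of each training sample in a way that depends on its label. They called this *hidden progress*. We use such changes to store information.

Near the origin, a gradient step adds a multiple of $V=\sum_\nu y_\nu x_\nu$, whatever the weights contain. Weight decay can shrink the weights and expand them again, so this translation is available from any point.

Suppose that we can translate by multiples of a vector $g$. Add a huge multiple of $g$, take a gradient step, and subtract the multiple again. The net effect is to add the gradient evaluated at $g$, and the previous content of the weights is preserved. The subtraction is exact because the batch is the same.

### 4.2 From a full batch to a computer

Along a suitable line in weight space, the samples switch between active and inactive one at a time. The difference between the gradients at two nearby points of the line involves at most one sample. This gives every sample an address.

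From these differences we build a vector orthogonal to exactly one input $x_\kappa$. Far out along it, all other activations are saturated. A gradient step there performs a test: if $\langle w,x_\kappa\rangle$ exceeds a threshold, it is shifted by a chosen amount.

Such tests carry out Boolean logic on the binary digits of $\langle w,x_\kappa\rangle$. They also convert inner products and labels into digits, and they control additions to the part of $w$ orthogonal to $x_\kappa$, where the output accumulates. At low precision, the other pre-activations serve as additional words of memory.

## 5 Conclusions

Reusing a batch does more than transform the labels. With scheduled hyperparameters, it makes GD on one neuron as powerful an estimator as any efficient algorithm, with a memory set by the precision of the weights. Neither the information exponent nor the generative exponent is a barrier for this update rule. It remains open how much of this power survives when $\eta_t\lambda_t\le1$, or when the hyperparameters are constant.

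## A Mathematical Proofs

### A.1 Notations

In Sections A.1–A.6 the batch is $(B,\Gamma)$-regular, and $M\ge\max(B,\Gamma,n)$ is a large number fixed in Section A.5. Define

$$G(w)=\sum_\nu y_\nu\sigma'(\langle w,x_\nu\rangle)x_\nu,\qquad R(w)=\sum_\nu\langle w,x_\nu\rangle_+x_\nu,$$

$$F(g)=\sum_{\nu:\langle g,x_\nu\rangle>0}y_\nu x_\nu,\qquad \Sigma_g=\sum_{\nu:\langle g,x_\nu\rangle>0}x_\nu x_\nu^\top .$$

The maps $G$ and $R$ are $M^{O(1)}$-Lipschitz.

**Random numbers.** The letter $\zeta$, with or without indices, denotes independent uniform elements of $\{1/Z,2/Z,\dots,1\}$, where $Z\le M$. We use two facts:

- an affine function of $\zeta$ with slope $\beta$ has modulus less than $|\beta|/(2Z)$ with probability at most $1/Z$;
- for fixed $X$, the number $X+\zeta$ is at distance less than $1/(2Z)$ from $\mathbb Z$ with probability at most $1/Z$.

These facts are used at most $\mathrm{poly}(N,\Gamma)$ times. We take $Z$ to be the number of uses divided by $\varepsilon$, rounded up, and work on the event that none of the exceptions occurs.

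**Definition A.1.** Let $\Phi$ be a map on $\mathbb R^d$ that may depend on the batch and on numerical parameters. It may come with real functions of $w$, called its *guards*. We call $\Phi$ *realizable* if for every $c$ there is $C$ such that the following holds.

For every $a\le M^{-C}$ and all parameters of size at most $M^c$, there is a schedule of length $\mathrm{poly}(\Gamma)\log(1/a)$ that takes $w$ to within $M^{-c}$ of $\Phi(w)$. This is required whenever $\|w\|\le M^c$, all guards are at least $M^{-c}$, and $\|e^{(t)}\|\le a$. The iterates must have norm at most $a^{-3}$.

Every map below is $M^{O(c)}$-Lipschitz near the points where its guards hold. Since $c$ is arbitrary, we obtain three rules.

- A composition of boundedly many realizable maps is realizable if the guards hold at the intermediate points. It suffices to run the earlier maps more accurately.
- The same is true for $\mathrm{poly}(\Gamma)$ maps that are locally translations, since their errors add.
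- A map that is within $M^{O(c)}/H$ of such a composition, for arbitrarily large powers $H$ of $M$, is realizable.

The letter $H$ always denotes a large power of $M$, chosen before the accuracy of the maps being composed. The rules are nested to bounded depth, so all exponents remain bounded.

### A.2 Elementary moves

**Lemma A.2.** *The maps $w\mapsto sw$, $\ w\mapsto w+\theta G(sw)$ and $w\mapsto w+\theta R(w)$ are realizable. In the second map, $s>0$ and $1/s$ also counts as a parameter.*

*Proof.* In a step with $\eta_t=a^4$, the gradient term has norm at most $a$ and can be treated as a perturbation. Such a step multiplies $w$ by any chosen number in $[-2,1]$. We can therefore multiply by $s$ in $O(\log(2+|s|))$ steps.

A step with $\lambda_t=0$ gives $w-\eta\nabla\mathcal R(w)$. A step with $\eta_t\lambda_t=2$, followed by multiplication by $-1$, gives $w+\eta\nabla\mathcal R(w)$. Multiply by $s$, take one of these two steps, and multiply by $1/s$. With $h_\nu=\langle w,x_\nu\rangle$, the result is

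$$w+\theta'\sum_\nu\big(y_\nu-a\sigma(sh_\nu)\big)\sigma'(sh_\nu)\,x_\nu,\qquad\theta'=\pm\eta a/s. \tag{3}$$

For $s\le M^c$ and $\theta'=\theta$, this is within $aM^{O(c)}$ of $w+\theta G(sw)$.

The assumptions on $\sigma$ imply that $\sigma(h)\sigma'(h)-h_+$ is bounded. Hence, for $s=a^{-2}$ and $\theta'=-a\theta$, expression (3) is within $aM^{O(c)}$ of $w+\theta R(w)$.

The perturbations change the input and the output of (3) by at most $a\log(1/a)M^{O(c)}$. The iterates have norm at most $a^{-2}M^{O(c)}$. Taking $C$ large completes the proof. ∎

A data-dependent vector $g$ of norm $M^{O(1)}$ is *accessible* if $w\mapsto w+\theta g$ is realizable. It is *clear* if $|\langle g,x_\nu\rangle|\ge M^{-O(1)}$ for all $\nu$. Linear combinations of $\mathrm{poly}(\Gamma)$ accessible vectors, with data-independent coefficients of size $M^{O(1)}$, are accessible.

**Lemma A.3.** *If $g$ and $g'$ are accessible, so are $G(g)$ and $R(g)$. If $g$ is also clear, then $F(g)$ and $\Sigma_gg'$ are accessible, and the linear map $I+\theta\Sigma_g$ is realizable.*

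*Proof.* Translate by $Hg$, apply $w\mapsto w+\theta G(w/H)$, and translate back. This adds $\theta G(g+w/H)$, which is within $M^{O(c)}/H$ of $\theta G(g)$. The same argument with $w\mapsto w+(\theta/H)R(w)$ gives $R(g)$.

Let $g$ be clear. Then $\|G(Hg)-F(g)\|\le M^{O(1)}/H$, so $F(g)$ is accessible. For large $H$ we have the exact identity

$$R(Hg+w)=HR(g)+\Sigma_gw.$$

Taking $w=g'$ shows that $\Sigma_gg'$ is accessible. To obtain the linear map, translate by $Hg$, apply $w\mapsto w+\theta R(w)$, and translate by $-Hg-\theta HR(g)$. ∎

### A.3 Isolating the samples

The zero vector is accessible. Hence so are

$$V=\frac{G(0)}{\sigma'(0)}=\sum_\nu y_\nu x_\nu,\qquad V'=R(V)-R(-V)=\sum_\nu\langle V,x_\nu\rangle x_\nu .$$

Let $t_j=-\Gamma-1+(j+\zeta)/(2\Gamma)$ for $0\le j\le L$, where $L=O(\Gamma^2)$ is large enough that $t_L>\Gamma$. Put $g_j=t_jV-V'$. Then

$$\langle g_j,x_\nu\rangle=(t_j-\varrho_\nu)(Ky)_\nu ,$$

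so the random offset makes every $g_j$ clear.

Say that sample $\nu$ *occupies cell $j$* if $\varrho_\nu\in(t_{j-1},t_j)$. Each cell has at most one occupant. Let $\varsigma_\nu$ be the sign of $(Ky)_\nu$, and set

$$E_j=\Sigma_{g_j}-\Sigma_{g_{j-1}},\qquad f_j=F(g_j)-F(g_{j-1}).$$

Both vanish for an empty cell. If $\nu$ occupies cell $j$, then

$$E_j=\varsigma_\nu x_\nu x_\nu^\top,\qquad f_j=\varsigma_\nu y_\nu x_\nu .$$

Let $\kappa$ be the first sample with a nonzero label. It exists because $Ky\ne0$. Let $\Pi$ be the orthogonal projection onto $x_\kappa^\perp$, and define

$$E=\varsigma_\kappa x_\kappa x_\kappa^\top,\qquad v=\varsigma_\kappa y_\kappa x_\kappa,\qquad u(w)=\frac{\langle w,v\rangle}{\|v\|^2},\qquad p_j=E_jEv-EE_jv .$$

For an empty cell $p_j=0$. If $\nu$ occupies cell $j$, then

$$p_j=\varsigma_\nu y_\kappa K_{\kappa\kappa}K_{\kappa\nu}\,\Pi x_\nu . \tag{4}$$

**Lemma A.4.** *The matrix $E$ is a signed sum of $O(L)$ matrices $\Sigma_g$ with $g$ accessible and clear. The vectors $v$, $p_j$ and $y_\kappa K_{\kappa\kappa}v$ are accessible. There is an accessible $p$ with $\langle p,x_\kappa\rangle=0$ and $|\langle p,x_\nu\rangle|\ge M^{-O(1)}$ for all $\nu\ne\kappa$.*

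*Proof.* Put $\chi_j=\sum_{i<j}\zeta_if_i$. This vector is zero unless $\kappa$ occupies a cell $i<j$. In that case $\langle\chi_j,x_\nu\rangle$ is affine in $\zeta_i$ with slope of modulus at least $B^{-2}$, so $\chi_j$ is clear.

For such a vector $\chi$, define $E_j^\chi$ and $f_j^\chi$ by adding $H\chi$ to both $g_j$ and $g_{j-1}$. If $\chi=0$, nothing changes. If $\chi$ is clear, both shifted vectors are clear and have the sign pattern of $\chi$, so $E_j^\chi=0$ and $f_j^\chi=0$. Therefore

$$E=\sum_j\big(E_j^{\chi_j}-E_j^{\chi_{j+1}}\big),\qquad v=\sum_jf_j^{\chi_j}.$$

By Lemma A.3, $v$ and the $p_j$ are accessible.

Take $p=\sum_j\zeta'_jp_j$, which is orthogonal to $x_\kappa$. If $\nu\ne\kappa$ occupies cell $j$, then $\langle p,x_\nu\rangle$ is affine in $\zeta_j'$. By (4), its slope has modulus

$$|y_\kappa K_{\kappa\nu}|\,(K_{\kappa\kappa}K_{\nu\nu}-K_{\kappa\nu}^2)\ge B^{-3}.$$

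This gives the required lower bound.

Finally, consider $H\,[G(H^2p+v/H)-G(H^2p)]$. Each sample $\nu\ne\kappa$ contributes at most $M^{O(1)}/H$. Sample $\kappa$ contributes $\sigma''(0)y_\kappa K_{\kappa\kappa}v$, up to an error of the same order. ∎

### A.4 Conditional translations

Define

$$\mathsf B_g(\tau,\theta):\ w\mapsto w+\theta g\,\mathbf 1\{u(w)>\tau\},\qquad\text{with guard }|u(w)-\tau|.$$

**Lemma A.5.** *The maps $\mathsf B_v$ and $\mathsf B_{p_j}$ are realizable.*

*Proof.* Translate by $Hp$, apply $w\mapsto w+\theta G(Hw)$, and translate back. When the guard $|u(w)|$ holds, this adds

$$\theta F_0+\theta y_\kappa x_\kappa\mathbf 1\{\langle w,x_\kappa\rangle>0\},\qquad F_0=\sum_{\nu\ne\kappa:\ \langle p,x_\nu\rangle>0}y_\nu x_\nu ,$$

up to an error $M^{O(c)}/H$. Now subtract $\theta$ times the accessible vector

$$F(Hp-v)=F_0+y_\kappa x_\kappa\mathbf 1\{\langle v,x_\kappa\rangle<0\}.$$

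Checking both signs of $\langle v,x_\kappa\rangle$ shows that we have realized

$$\mathsf C(\theta):\ w\mapsto w+\theta\,\mathrm{sgn}(y_\kappa)\,v\,\mathbf 1\{u(w)>0\}.$$

*Removing the unknown sign.* Translating by $Hv$, applying $\mathsf C(\theta)$ and translating back shows that $\mathrm{sgn}(y_\kappa)v$ is accessible. For $e\in\{\pm1\}$, translate by $-H(1-e\,\mathrm{sgn}(y_\kappa))v$, apply $\mathsf C(e\theta)$, and translate back. This is $\mathsf B_v(0,\theta)$ if $e=\mathrm{sgn}(y_\kappa)$. Otherwise it is the identity, and needs no guard. Composing the two choices of $e$ gives $\mathsf B_v(0,\theta)$. Translating by $-\tau v$ before and by $\tau v$ after gives $\mathsf B_v(\tau,\theta)$.

*Other directions.* Call $g$ *switchable* if $\mathsf B_g$ is realizable under one extra guard: when $u(w)>\tau$, we also guard $u(w+\theta g)-\tau$. The vector $v$ is switchable.

Linear combinations of switchable vectors are switchable. Indeed, precede the terms by $\mathsf B_v(\tau,H)$ and follow them by $\mathsf B_v(\tau,-H)$, so that no intermediate point crosses the threshold.

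Let $g$ be switchable with $u(g)\ge1$, and let $g'$ be accessible and clear. Apply, in order,

$$\mathsf B_g(\tau,H),\qquad I+(\theta/H)\Sigma_{g'},\qquad\mathsf B_g(\tau,-H).$$

Up to an error $M^{O(c)}/H$, this fixes $w$ when $u(w)<\tau$ and adds $\theta\Sigma_{g'}g$ when $u(w)>\tau$. Thus $\Sigma_{g'}g$ is switchable. The condition $u(g)\ge1$ is removed by writing $g=(g+Hv)-Hv$.

It follows that $p_j=E_jEv-EE_jv$ is switchable. Its extra guard is automatic because $u(p_j)=0$. ∎

### A.5 A computer in one pre-activation

A *register machine* has $m\ge3$ bits $\beta_1,\dots,\beta_m$ and a vector $q\perp x_\kappa$, all initially zero. It follows a fixed list of instructions of three kinds.

- **Gate.** Replace three specified bits by any function of them.
- **Measure.** Overwrite the first $J\ge3$ bits with an integer within $2$ of $2^{J-1}+u(g)$. Here $g$ is a fixed multiple of an accessible vector or of some $E_jq$, and $|u(g)|\le2^{J-2}$.
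- **Write.** Add $\beta_1\theta p_j$ to $q$, for specified $\theta$ and $j$.

At the end it outputs $q+\hat\gamma v$, where $\hat\gamma$ is taken from a fixed table indexed by the first $J_0$ bits.

**Lemma A.6.** *Consider $N'$ instructions in which all constants and $\|q\|$ are at most $2^m$. GD produces the output to accuracy $2^{-m}$ in either of two ways:*

1. *with $\mathrm{poly}(N',m)+O(2^{J_0})$ realizable maps and $\log M\le\mathrm{poly}(N',m)+O(\log(B\Gamma nZ))$;*
2. *with $\mathrm{poly}(N',2^m)$ realizable maps and $\log M=O(m+\log(N'B\Gamma nZ))$.*

*In both cases one can take $a=M^{-O(1)}$.*

*Proof.* Represent the state by

$$w=\delta\,(0.\beta_1\cdots\beta_m)_2\;v+\Lambda q .$$

The scale $\delta$ is known to the schedule and starts at $1$. The number $\Lambda$ is a large power of $M$. Multiplying $w^{(0)}$ by zero gives the initial state. We first describe the ideal maps and then control the errors.

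*Translating groups.* Suppose the possible values of $u(w)$ are split into consecutive groups, and group $i$ is to be translated by $\theta_i$. Let $\tau_i$ lie $\delta2^{-m-1}$ below group $i$. Going from the highest group to the lowest, apply $\mathsf B_v(\tau_i,\theta_i-H)$. A value that has been treated lies below all remaining thresholds. Finally add $Hv$.

*Gates.* A function of the first three bits is a translation on each of eight groups. The translation of $u$ by $\beta_1\delta(2^{-m-1}-1/2)$ involves two groups, and it acts as

$$\delta\,(0.\beta_1\beta_2\cdots\beta_m)_2\ \longmapsto\ \frac\delta2\,(0.\beta_2\cdots\beta_m\beta_1)_2 .$$

It rotates the bits and halves $\delta$. Rotations and swaps of the first two bits bring any three bits to the front, and back, in $O(m^2)$ operations.

In the first mode we let $\delta$ decrease, so that $\delta\ge2^{-\mathrm{poly}(N',m)}$ throughout. In the second mode we restore $\delta=1$ after each rotation, treating each of the $2^m$ values as its own group.

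*Writes.* Apply $\mathsf B_{p_j}(\delta/2-\delta2^{-m-1},\Lambda\theta)$. This leaves $u$ unchanged.

*Measurements.* Clear the first $J$ bits. Then $u=\Delta\xi$, where $\Delta=\delta2^{-J}$ and $\xi\in[0,1)$ holds the other bits. With a fresh $\zeta$, translate by $-\Delta g+\Delta(2^{J-1}+\zeta)v$. Now $u=\Delta X$, where

$$X=\xi+\zeta+2^{J-1}-u(g)\in(0,2^J).$$

Apply $\mathsf B_v(2^i\Delta,-2^i\Delta)$ for $i=J-1,\dots,0$. This subtracts $\Delta\lfloor X\rfloor v$. The quantity $X-\zeta$ is determined by the batch and the earlier random numbers, so all guards are at least $\Delta/(2Z)$.

Undo the first translation and add $\delta v$. The vector $q$ is restored, and

$$u=\Delta\big(2^J-\lfloor X\rfloor+\xi\big).$$

The first $J$ bits now hold $2^J-\lfloor X\rfloor$, which lies in $(0,2^J)$ and is within $2$ of $2^{J-1}+u(g)$.

To translate by $\theta E_jq$, apply $I+(\theta/\Lambda)\Sigma_{g_j}$ and then $I-(\theta/\Lambda)\Sigma_{g_{j-1}}$. During a measurement $\|w-\Lambda q\|\le M^{O(1)}$, with an exponent independent of $\Lambda$. The error of this translation is therefore $M^{O(1)}/\Lambda$.

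*Output.* Translate each of the $2^{J_0}$ groups by its value of $\Lambda\hat\gamma$, and multiply by $1/\Lambda$. The result is within $\|v\|/\Lambda$ of $q+\hat\gamma v$.

*Errors.* Choose $M$ larger than $2^m$, the number of maps, and the inverse of every guard above. The stated bounds on $M$ allow this. Near the ideal trajectory, each map is either a translation or a linear map of norm at most $1+M^{O(1)}/\Lambda$. Choose $\Lambda$ large, and then realize every map to accuracy $M^{-c}$ with $c$ larger still. By induction, the distance to the ideal trajectory stays below any prescribed inverse power of $M$. In particular, the guards hold along the actual trajectory. ∎

### A.6 Proof of Theorems 3.3 and 3.4

**Reading the data.** Suppose that $\mu$ and $\nu$ occupy cells $i$ and $j$. Since $u(x_\nu)=\varsigma_\kappa K_{\kappa\nu}/(y_\kappa K_{\kappa\kappa})$, we obtain the following table.

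| Vector $g$ | Value of $u(g)$ | Determines |
|---|---|---|
| $Ev$ | $\varsigma_\kappa K_{\kappa\kappa}$ | $\varsigma_\kappa$ and $K_{\kappa\kappa}$ |
| $y_\kappa K_{\kappa\kappa}v$ | $y_\kappa K_{\kappa\kappa}$ | $y_\kappa$ |
| $E_jv$ | $\varsigma_\nu K_{\kappa\nu}^2/K_{\kappa\kappa}$ | $\varsigma_\nu$ and $\lvert K_{\kappa\nu}\rvert$ |
| $E_jV$ | $\lvert(Ky)_\nu\rvert\,u(x_\nu)$ | the sign of $K_{\kappa\nu}$ |
| $f_j$ | $\varsigma_\nu y_\nu u(x_\nu)$ | $y_\nu$ |
| $E_iE_jv$ | $\varsigma_\mu\varsigma_\nu K_{\kappa\mu}K_{\mu\nu}K_{\kappa\nu}/K_{\kappa\kappa}$ | $K_{\mu\nu}$ |
| $E_jq$ | $\varsigma_\nu\langle q,x_\nu\rangle u(x_\nu)$ | $\langle q,x_\nu\rangle$ |

The machine can measure every row. The third row is zero for an empty cell and has modulus at least $B^{-4}$ otherwise. The machine can therefore find the $\nu$-th sample by scanning the cells with a counter. To keep its instruction list fixed, it visits all cells, or all pairs of cells, and keeps only the relevant result.

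Every divisor, and every quantity whose sign is needed, has modulus between $B^{-O(1)}$ and $B^{O(1)}$. For any constant $c$, accuracy $2^{-c\ell}$ thus costs $O(\ell+\log\Gamma)$ bits and $\mathrm{poly}(\ell,\Gamma)$ instructions.

**Emitting.** Represent the output vector as $r=q+\gamma v$, with $\gamma$ stored in the bits. To add $\theta x_\nu$, increase $\gamma$ by $\theta u(x_\nu)$ and add $\theta'p_j$ to $q$, where by (4)

$$\theta'=\frac{\theta}{\varsigma_\nu y_\kappa K_{\kappa\kappa}K_{\kappa\nu}}.$$

The addition takes one write for each binary digit of $\theta'$, in two's complement. The machine visits all cells and uses coefficient zero for the others. The error can again be made at most $2^{-c\ell}$. By the last row of the table, the machine can also read $\langle r,x_\nu\rangle$.

**Proof of Theorem 3.3.** The machine runs the program with $m=S+O(\ell+\log(\Gamma/\varepsilon))$ bits and $\mathrm{poly}(N,\Gamma,1/\varepsilon)$ instructions. At the end it rounds $\gamma$ to a floating-point number $\hat\gamma$ with relative error at most $\varepsilon$. There are $O(\ell/\varepsilon)$ possible values, and these form the output table.

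Since $q\perp v$, the rounding changes $r$ by at most $\varepsilon\|r\|$. The errors from emitting total at most $N2^{-c\ell}$. The first mode of Lemma A.6 gives the theorem. ∎

**Proof of Theorem 3.4.** We use the vector $r$ as memory. The vectors $(x_i)_{i\in I}$ form a basis of the span of the inputs. For $k\in\mathbb R^I$, let $r(k)$ be the vector in this span with $\langle r(k),x_i\rangle=k_i$. Then $\|r(k)-r(k')\|\le B\|k-k'\|$.

An integer vector $k$ is *stored* if $\|r-r(k)\|\le1/(8B)$. Each $k_i$ can then be read by rounding $\langle r,x_i\rangle$. Initially $k=0$ is stored.

To modify the memory we use Kaczmarz sweeps. A sweep performs

$$r\leftarrow r+\frac{k_i-\langle r,x_i\rangle}{K_{ii}}\,x_i$$

for each $i\in I$ in turn. Each step projects $D=r-r(k)$ orthogonally onto $x_i^\perp$. If the step lengths are $s_i$, a sweep lowers $\|D\|^2$ by $\sum s_i^2$. The initial $D$ satisfies $|\langle D,x_i\rangle|\le B\sum_js_j$, because $D$ is orthogonal to $x_i$ after step $i$. Hence

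$$\|D\|^2\le B^2\sum_i\langle D,x_i\rangle^2\le B^4d'^2\sum_js_j^2 .$$

Thus $O(B^4d'^2)$ sweeps halve $\|D\|$.

To change one word $k_i$, move it towards its new value in increments of at most $1/(16B^2)$, and halve $\|D\|$ after each increment. Throughout, $\|D\|<1/(4B)$. The other words can therefore be recovered by rounding whenever a sweep needs them, and only the moving word is kept in the bits of the machine. A word of $O(\log d)$ bits is overwritten in $\mathrm{poly}(d)$ instructions, padded to a fixed number. Arithmetic with $O(\log d)$ bits makes the accumulated error negligible.

The machine now has $d'$ words of $O(\log d)$ bits. It stores the memory of the program in their high digits. In the low digits of word $i$ it accumulates a signed integer approximation of $A\langle\hat r,x_i\rangle$. Here $\hat r$ is the vector that the program has emitted so far, and $A=\mathrm{poly}(d)$ is large. Emitting $\theta x_\nu$ adds an integer within $1$ of $A\theta K_{i\nu}$ to word $i$.

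At the end the machine clears the high digits, so that

$$\|r-A\hat r\|\le B\sqrt{d'}\,N+1 .$$

It outputs $r$ as before, and GD multiplies the result by $1/A$. The machine uses $m=O(\log d)$ bits, so the second mode of Lemma A.6 applies. ∎

### A.7 Proof of Corollary 3.5

**Lemma A.7.** *In a Gaussian multi-index model with $n\le\mathrm{poly}(d)$, suppose that with high probability the labels are not all zero and the nonzero labels have modulus in $[1/B_0,B_0]$. Then, for some constant $C$, the batch is $(B_0d^C,d^C)$-regular with high probability.*

*Proof.* Standard Gaussian estimates give $1/2\le K_{\nu\nu}\le2$ and $d^{-C}\le|K_{\mu\nu}|\le1/4$ for all $\mu\ne\nu$.

Condition on the $W^\star z_\nu$ and on the labels. The ratios $\varrho_\nu$ do not depend on the scale of $y$, so normalize $\max_\nu|y_\nu|=1$. Consider

$$P_\nu=(Ky)_\nu,\qquad Q_{\mu\nu}=(Ky)_\mu(K^2y)_\nu-(Ky)_\nu(K^2y)_\mu .$$

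These are polynomials of degree at most $2$ and $6$ in the remaining Gaussian coordinates. Their top-degree parts are the same expressions in the Gram matrix of those coordinates.

We claim that each top-degree part has a coefficient of size $\Omega(d^{-3})$. Keep three coordinates of three samples, including $\mu$, $\nu$ and a sample with a largest label, and set all other variables to zero. The Gram matrix then ranges over all positive semidefinite $3\times3$ matrices. By compactness in $y$, it suffices to show that for each nonzero $y\in\mathbb R^3$ neither expression vanishes on all symmetric $K$.

Choose $b$ with nonzero entries and not parallel to $y$. For every $b'$ with $\langle b',y\rangle=\|b\|^2$, there is a symmetric $K$ with $Ky=b$ and $Kb=b'$. Then $P_\nu=b_\nu\ne0$. Moreover, $Q_{\mu\nu}=b_\mu b'_\nu-b_\nu b'_\mu$ is a nonzero linear form in $b'$, so it cannot vanish on this affine plane, which misses the origin. The claim follows.

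The $L^2$ norm of a Gaussian polynomial is at least the modulus of any top-degree coefficient. The inequality of Carbery and Wright (2001) states that

$$\mathbb P\big(|P|\le t\|P\|_{L^2}\big)\le O(D\,t^{1/D})$$

for a polynomial $P$ of degree $D$. A union bound gives $|P_\nu|,|Q_{\mu\nu}|\ge d^{-O(1)}$ for all indices, with high probability. Finally, $|P_\nu|\le2n$, $|(K^2y)_\nu|\le4n^2$ and $\varrho_\nu-\varrho_\mu=Q_{\mu\nu}/(P_\mu P_\nu)$. ∎

We now turn the estimator into a program. Along with the schedule, draw the coins of the estimator, a uniform permutation and a Haar orthogonal matrix $U$.

The program first reorders the samples by the permutation, which restores their i.i.d. law. With high probability, the first $d'=\min(n,d)$ inputs have smallest singular value at least $2^{-d}$. Let $O$ be uniform among the orthogonal matrices that send their Gram–Schmidt basis to $e_1,\dots,e_{d'}$. By Cholesky factorization, the vectors $Ox_\nu$ can be computed from $K$ to any polynomial number of bits in polynomial time.

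The matrix $UO$ is Haar and independent of the data. Hence the samples $(UOz_\nu,y_\nu)$ follow the model with the uniformly random teacher $W^\star(UO)^\top$. The program runs the estimator on them and normalizes its output $\hat w$. With high probability, the unit vector $\tilde w=(UO)^\top\hat w$ has overlap at least $m-o(1)$.

The program emits the projection of $\tilde w$ onto the span of the inputs. Its coefficients in the first $d'$ inputs are computable from $K$, $U$ and $\hat w$. If $n\ge d$, nothing is discarded. If $n<d$, the execution does not depend on the action of $O$ on the orthogonal complement of the span. The discarded part $\tilde w^\perp$ is therefore isotropic in that complement. With $P^\perp$ the projection onto it,

$$\mathbb E\|W^\star\tilde w^\perp\|^2\le\frac{\mathbb E\|W^\star P^\perp\|_F^2}{d-n}=\frac kd .$$

So the emitted vector has norm and overlap at least $m-o(1)$.

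Apply Theorem 3.3 with $\varepsilon=1/d$, using Lemma A.7. By averaging, the random choices can be fixed. Rotation invariance then makes the success probability the same for every $W^\star$. ∎

### A.8 Proof of Theorem 3.7

By Corollary 3.5, it suffices to give an efficient estimator that achieves overlap $1$.

Let $\mathbf Z$ be the $(d+1)\times d$ input matrix and let $h=\mathbf Zw^\star$. With high probability, all labels satisfy Definition 3.6, $\|h\|\ge1$, and the singular values of $\mathbf Z$ lie in $[2^{-d},2^d]$. Let $\omega$ be a unit vector with $\omega^\top\mathbf Z=0$. Given $h$, it is uniform, up to sign, on the unit sphere of $h^\perp$.

Put $D=nJ$, and for $\alpha\in\mathbb Z^D$ define

$$\Psi(\alpha)_\nu=\sum_j\alpha_{\nu j}\psi_j(y_\nu).$$

The map $\Psi$ depends only on $h$. There is $\alpha^\star\in\{0,1\}^D$ with $\Psi(\alpha^\star)=h$.

Let $A=2^{CD^2}$ for a large constant $C$. Compute integers $c_{\nu j}$ within $1$ of $A\omega_\nu\psi_j(y_\nu)$, and form the lattice $\{(\alpha,\langle\alpha,c\rangle):\alpha\in\mathbb Z^D\}$. We have

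$$\big|\langle\alpha,c\rangle-A\langle\omega,\Psi(\alpha)\rangle\big|\le\|\alpha\|_1. \tag{5}$$

In particular, the lattice vector of $\alpha^\star$ has norm at most $2D$.

The algorithm of Lenstra et al. (1982) finds in polynomial time a basis $b_1,\dots,b_D$ whose Gram–Schmidt vectors satisfy $\|b_j\|\le2^{D/2}\|b_i^*\|$ for $j\le i$. Let $i$ be the last index used in the expansion of the vector of $\alpha^\star$. Then $\|b_i^*\|\le2D$, so $b_1,\dots,b_i$ have norm at most $\rho=2D\,2^{D/2}$.

By Cramer's rule and Hadamard's inequality, the coefficients of this expansion have modulus at most $\rho^D$. Since $\|\Psi(\alpha^\star)\|\ge1$, some basis vector of norm at most $\rho$ has $\|\Psi(\alpha)\|\ge\rho^{-D}/D$. The estimator can therefore select a basis vector of norm at most $\rho$ with

$$\|\Psi(\alpha)\|\ge\rho^{-D}/(2D).$$

By (5), it satisfies $|\langle\omega,\Psi(\alpha)\rangle|\le2D\rho/A$.

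For each fixed $\alpha$,

$$\mathbb P\Big(|\langle\omega,\Psi(\alpha)\rangle|<t\,\mathrm{dist}(\Psi(\alpha),\mathbb Rh)\ \Big|\ h\Big)\le t\sqrt d .$$

Take $t=(3\rho)^{-2D}$ and a union bound over the at most $(3\rho)^D$ integer vectors of norm at most $\rho$. With high probability, the selected vector satisfies

$$\frac{\mathrm{dist}(\Psi(\alpha),\mathbb Rh)}{\|\Psi(\alpha)\|}\le\frac{2^{O(D^2)}}{A}\le2^{-3d}.$$

The condition number of $\mathbf Z$ is at most $2^{2d}$. Hence the least-squares solution of $\mathbf Z\hat w=\Psi(\alpha)$ has overlap $1-o(1)$. Every step needs only polynomially many bits, and the argument covers every valid approximation of the input. ∎

### A.9 Proof of Theorem 3.8

We may assume $n\le e^d$, since otherwise the bound exceeds $1$. Let $s$ be a unit vector with $w^{(t)}\in\mathbb Rs$. It is uniform at time zero, and we keep the previous $s$ if the weights vanish. Put $m=\langle s,w^\star\rangle$, and suppose that $m^2<q$. Write

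$$w^\star=ms+\sqrt{1-m^2}\,e,\qquad z_\nu=h_\nu s+\xi_\nu e+z_\nu',$$

where $e\perp s$ is a unit vector and $z'_\nu\perp s,e$.

Condition on the past and on $(h_\nu,y_\nu)_{\nu\in I_t}$. This fixes the coefficients $\beta_\nu$ of the $z_\nu$ in (2). If $\beta=(\sum\beta_\nu^2)^{1/2}$ is zero, $s$ does not change. Otherwise

$$w^{(t+1)}=\alpha s+\beta(\xi e+z'),\qquad\xi=\frac1\beta\sum_\nu\beta_\nu\xi_\nu ,$$

where $\alpha$ is fixed, and $R=\|z'\|^2\sim\chi^2_{d-2}$ is independent of $\xi$. Choose $\vartheta$ with $(\cos\vartheta,\sin\vartheta)$ proportional to $(\alpha,\beta\sqrt R)$. Dropping the term $\beta^2\xi^2$ from $\|w^{(t+1)}\|^2$ bounds the new overlap $m'$ by

$$m'^2\le\Big(m\cos\vartheta+\xi\sqrt{(1-m^2)/R}\,\sin\vartheta\Big)^2. \tag{6}$$

Under the conditioning, the $\xi_\nu$ are independent. Each is supported on a coset of $\Delta\mathbb Z$, where $\Delta=(d(1-m^2))^{-1/2}\le\sqrt{2/d}$, with weights proportional to the Gaussian density $\varphi$. Poisson summation gives

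$$\Big|\Delta\sum_j\varphi(x+j\Delta)-1\Big|\le3e^{-\pi^2d}\qquad\text{for all }x.$$

Completing the square, we obtain for all real $\tau$

$$\mathbb E\,e^{\tau\xi}\le C_t\,e^{\tau^2/2},\qquad C_t=(1+e^{-d})^{|I_t|}. \tag{7}$$

Let $\Phi=e^{dm^2/8}$, let $\Phi'$ be its next value, and put $b=\frac12\sin^2\vartheta$. Use the identity $e^{X^2/2}=\mathbb E\,e^{GX}$, where $G$ is an independent standard normal, together with (6) and (7). When $R\ge d/2$, this gives

$$\mathbb E_\xi\,\Phi'\le\frac{C_t}{\sqrt{1-b}}\exp\Big(\frac{dm^2(1-2b)}{8(1-b)}\Big)\le C_t\exp\Big(b+(1-b)\frac{dm^2}8\Big)\le C_t(\Phi+\mathrm e).$$

The second inequality uses $1-2b\le(1-b)^2$ and $(1-b)^{-1/2}\le\mathrm e^{b}$ for $b\le1/2$. The third holds because the exponent is a convex combination of $1$ and $dm^2/8$.

Freeze $\Phi$ once $m^2\ge q$, and set it to zero if some $R<d/2$ occurs first. Initially $\mathbb E\,\Phi\le2$. There are at most $n$ steps and $\prod_tC_t\le\mathrm e$, so the final value satisfies

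$$\mathbb E\,\Phi\le\mathrm e\,(2+\mathrm e\,n)\le13n .$$

For large $d$ we have $\mathbb P(R<d/2)\le e^{-d/20}$. By Markov's inequality, the probability of reaching $m^2\ge q$ is at most

$$13n\,e^{-qd/8}+n\,e^{-d/20}\le14n\,e^{-qd/10}.\qquad∎$$
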